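# Asymptotic Crystallization of "Neural-Gas" Ground States on the Torus in Dimensions 8 and 24

Claude

*Autonomous unpublished manuscript*

***Abstract*—The "neural-gas" network weights each of its $N$ reference vectors by $e^{-k/\lambda}$, where $k$ is the distance rank of the vector. Its name reflects a description of the vectors as a gas with a smooth density. We ask whether they also resemble a gas on the scale of their own spacing. We study global minimizers of the cost function for a smooth positive data density with periodic boundary conditions, in the limit $\lambda\to\infty$, $N/\lambda\to\infty$. It is shown that 1) in every dimension $D\ge2$ their local limits minimize the coefficient of surface-order number fluctuations, 2) for $D=8$ and $D=24$ these limits are the $E_8$ and Leech lattices, and 3) in these two dimensions the ordinary distortion error attains the asymptotic value of the corresponding lattice quantizer, although $\lambda$ is never decreased to zero.**

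## I. Introduction

A vector quantizer represents data with density $P$ by a codebook $w=(w_1,\dots,w_N)$. Let $d_0(v)\le d_1(v)\le\cdots$ be the distances from a data vector $v$ to the reference vectors. The quality of the codebook is measured by the distortion error

$$E(w)=\int P(v)\,d_0(v)^2\,dv. \tag{1}$$

Martinetz, Berkovich, and Schulten [1] replaced (1) by the softer cost

$$E_{ng}(w)=\frac1{2C(\lambda)}\sum_k e^{-k/\lambda}\int P(v)\,d_k(v)^2\,dv,\qquad C(\lambda)=\sum_k e^{-k/\lambda}. \tag{2}$$

They treated the reference vectors as a continuous gas and derived the density

$$\varrho=P^\gamma\Big/\int P^\gamma,\qquad \gamma=\frac D{D+2}, \tag{3}$$

which agrees with Zador's optimal density [2]. Later work has modified this law [3] and developed other ways of minimizing (2) [4].

In [1], a large $\lambda$ is a temporary device for avoiding local minima. In the time-series experiment it decreases exponentially from $N/3$ to $10^{-4}$. For large $N$, such a schedule spends most of its steps in the range $1\ll\lambda\ll N$, where the cost averages over many neighbors. Does the cost then determine only the density, or does it also select a local arrangement? To our knowledge this question has not been studied. It matters because the density alone does not determine (1).

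For the unsoftened cost (1), the corresponding question leads to Gersho's conjecture [5]. The optimal arrangement is hexagonal in the plane [6], and there are recent local results in three dimensions [7]. The $E_8$ and Leech lattices are the best known lattice quantizers in their dimensions [8], [9]. We know of no determination of the local structure of the global minimizers of (1) or (2) in any dimension above two.

We give such a determination for (2) at wide range. The rank weighting couples arbitrarily many vectors, but we show that its first correction to the continuum theory is a pair functional. This functional is the fluctuation coefficient studied by Torquato and Stillinger [10]. In dimensions 8 and 24 it can be minimized with the universal optimality theorem of Cohn, Kumar, Miller, Radchenko, and Viazovska [11].

The separation into a continuum energy and a microscopic energy follows the strategy of Sandier and Serfaty for Coulomb gases [12]. Petrache and Serfaty [13] transferred universal optimality to Coulomb and Riesz gases. Those models have pair interactions from the outset, whereas here the reduction to a pair interaction is the main task.

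## II. The Continuum Equilibrium

Throughout, $D\ge2$, and $P$ is a positive $C^\infty$ probability density on $\mathbb T=\mathbb R^D/\mathbb Z^D$. The codebook is repeated periodically, and all images take part in the ranking. Thus $k$ in (2) runs over all nonnegative integers. All limits refer to arbitrary sequences with

$$\lambda\to\infty,\qquad N/\lambda\to\infty.$$

Let $\tau_D$ be the volume of the unit ball, and put

$$\ell=N^{-1/D},\qquad R=(\lambda/\tau_D)^{1/D},\qquad a=R\ell,\qquad Z_P=\Big(\int P^\gamma\Big)^{1/\gamma}.$$

Here $\ell$ is the scale of the spacing and $a$ is the scale of the neighborhood, so $\ell\ll a\ll1$. Equation (3) gives $P\varrho^{-2/D}=Z_P\varrho$.

Let $n(v,r)$ count the reference vectors within distance $r$ of $v$. Writing $d_k^2=\int_0^{d_k}2r\,dr$ and summing the geometric series yields

$$2E_{ng}(w)=\int_{\mathbb T}\int_0^\infty P(v)\,e^{-n(v,r)/\lambda}\,2r\,dr\,dv. \tag{4}$$

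For $\lambda\to0$ this is the representation of distortion by empty balls used in [14].

Let $\beta_r$ be the uniform probability density on the ball $B_r$. Set $A_t\mu=t^D\beta_{at}*\mu$ and $\mu_w=N^{-1}\sum_i\delta_{w_i}$. Then $2E_{ng}(w)=a^2\mathcal F(\mu_w)$, where

$$\mathcal F(\mu)=\int_{\mathbb T}\int_0^\infty P\,e^{-A_t\mu}\,2t\,dt\,dv.$$

This convex functional is a Poisson version of the expected distortion of a random quantizer, whose optimization is studied in [15]. Our first result provides its minimizer.

***Theorem 1:*** For all small $a$ there is a continuous positive probability density $\varrho_a$, with $\varrho_a\to\varrho$ uniformly as $a\to0$, such that every probability measure $\mu$ on $\mathbb T$ satisfies

$$\mathcal F(\mu)-\mathcal F(\varrho_a)=\int_{\mathbb T}\int_0^\infty p_t\,\psi\big(A_t(\mu-\varrho_a)\big)\,2t\,dt\,dv. \tag{5}$$

Here $p_t=Pe^{-A_t\varrho_a}$ and $\psi(y)=e^{-y}-1+y\ge0$.

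The proof is in Appendix I. We define the excess cost $U$ by

$$2E_{ng}(w)=a^2\mathcal F(\varrho_a)+N^{-2/D}R^{1-D}\,U(w). \tag{6}$$

Thus $U(w)$ is $R^{D+1}$ times (5) at $\mu=\mu_w$. The first term of (6) is asymptotic to $\Gamma(1+2/D)Z_Pa^2$ and does not depend on $w$.

We call a sequence of codebooks *ground states* if $U(w)\le\min U+o(1)$. This includes every sequence of global minimizers of $E_{ng}$.

## III. Local Order of the Reference Vectors

Draw $v$ with density $\varrho$, and magnify the periodic codebook around it:

$$X_N=(N\varrho(v))^{1/D}(w-v). \tag{7}$$

We regard this *local view* as a random counting measure on $\mathbb R^D$, with the vague topology.

A stationary point process $X$ with finite local second moments has a spectral measure $S$, defined by

$$\operatorname{Var}\sum_{x\in X}\phi(x)=\int|\hat\phi|^2\,dS,\qquad \hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi\cdot x}dx.$$

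Multiple points are allowed. We put

$$I(X)=\int|\xi|^{-D-1}S(d\xi),\qquad \kappa_D=\inf\{I(X):X\text{ has intensity }1\}. \tag{8}$$

The value of $I$ is infinite if $S$ has an atom at zero or if second moments are infinite. Dilating a process from intensity $1$ to intensity $m$ multiplies $I$ by $m^{1-1/D}$.

A periodic configuration is made stationary by a uniform random translation. For a lattice of covolume one, $I$ is the sum of $|\xi|^{-D-1}$ over the nonzero dual vectors. Hence $\kappa_D<\infty$.

***Theorem 2:*** Under the assumptions of Section II, the following hold.

1) The minimal excess satisfies
$$\min U\to c_D\kappa_DZ_P,\qquad c_D=\frac{\Gamma(1+1/D)}{2\pi^2D\tau_D^2}.$$

2) For ground states, $\mu_w\to\varrho$ weakly and the local views are tight. Every subsequential limit $X$ is stationary, has intensity one, and satisfies $I(X)=\kappa_D$.

3) Along such a subsequence, $N^{2/D}E(w)\to Z_P\,\mathbb E\operatorname{dist}(0,X)^2$.

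The proof occupies Appendices II and III.

Finiteness of $I$ implies $\operatorname{Var}X(B_r)=O(r^{D-1})$, by (10) below. For an ideal gas, that is, a Poisson process, this variance grows like $r^D$. The ground states therefore differ from an ideal gas in every dimension $D\ge2$.

## IV. Crystallization in Dimensions 8 and 24

Let $\Lambda$ be the $E_8$ lattice for $D=8$ and the Leech lattice for $D=24$, both with covolume one. The quantizer constant $G(\Lambda)$ is $1/D$ times the spatial average of $\operatorname{dist}(\cdot,\Lambda)^2$.

***Theorem 3:*** Under the assumptions of Section II, let $D=8$ or $24$. Then

$$\kappa_D=\sum_{x\in\Lambda\setminus\{0\}}|x|^{-D-1}.$$

Every subsequential limit of the local views of ground states is almost surely a congruent copy of $\Lambda$. Moreover, ground states satisfy

$$N^{2/D}E(w)\to D\,G(\Lambda)\,Z_P. \tag{9}$$

The proof is in Appendix IV. No lattice structure is imposed on the competing codebooks.

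For $D=8$ the constants are $\kappa_8=240\cdot2^{-9/2}\zeta(9/2)\zeta(3/2)$ and $G(E_8)=929/12960\approx0.0717$ [8]. Independent reference vectors with the same density $\varrho$ give $\Gamma(5/4)/(8\tau_8^{1/4})\approx0.0798$ in place of $G(E_8)$ [2]. The improvement comes entirely from the local order.

For $D=2$, the same proof applies under the hypothesis that the hexagonal lattice is universally optimal, as conjectured in [16]. Under that hypothesis, (9) and [6] show that planar ground states are asymptotically optimal quantizers.

The conclusions about ground states also hold if only the nearest image of each vector is ranked, provided $N/(\lambda\log N)\to\infty$. To see this, call the resulting cost $E'$ and its counting function $n'$. It obeys (4) with the exponential replaced by $(e^{-n'/\lambda}-e^{-N/\lambda})/(1-e^{-N/\lambda})$. We have $n'\le n$, with equality for $r<1/2$, and $n'=N$ for $r\ge\sqrt D/2$. Hence $E_{ng}\le E'+O(e^{-N/\lambda})$ for all codebooks.

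For minimizers of $E_{ng}$, Theorem 2 shows that every ball of radius $1/2$ contains at least $cN$ vectors, with $c>0$. For them, $E'\le E_{ng}+O(e^{-cN/\lambda})$. Both errors are negligible in (6), so minimizers of $E'$ are ground states.

## V. Discussion

A wide neighborhood weakens the preference of the cost function for one local arrangement over another. By (6), the preference has relative size $\lambda^{-1-1/D}$. It nevertheless suffices to select a crystal in dimensions 8 and 24. There the global minimizers already reach the distortion of the best known lattice quantizers while $\lambda$ tends to infinity.

The results concern the cost function, and do not show that on-line adaptation finds its ground states. They are also local and asymptotic. They allow grain boundaries and a vanishing fraction of defects, and they do not assert exact optimality of a lattice at finite $\lambda$. Data densities with boundaries or zeros are not covered, nor is Gersho's problem at $\lambda=0$.

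## Appendix I

We collect the required Fourier estimates and prove Theorem 1. Put $\sigma=(D+1)/2$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Positive constants $c,C$ never depend on $N$ or $\lambda$.

The transform of $\beta_1$ is $b(\xi)=J_{D/2}(2\pi|\xi|)/(\tau_D|\xi|^{D/2})$. Standard Bessel asymptotics give

$$|b|+|\nabla b|\le C\langle\xi\rangle^{-\sigma},\qquad b(\xi)=\frac{\cos(2\pi|\xi|-\pi\sigma/2)}{\pi\tau_D|\xi|^\sigma}+O(|\xi|^{-\sigma-1}). \tag{10}$$

For continuous $g$ on $[0,T]$, the Riemann–Lebesgue lemma therefore yields, as $|\xi|\to\infty$,

$$|\xi|^{D+1}\int_0^Tg(t)\,t^{2D}b(t\xi)^2\,2t\,dt\ \to\ [g]_T:=\frac1{\pi^2\tau_D^2}\int_0^Tg(t)\,t^D\,dt. \tag{11}$$

On $\mathbb T$ we use the norms

$$\|u\|_{s,j}^2=\sum_{k\in\mathbb Z^D}\langle k\rangle^{2s}\langle ak\rangle^{2j\sigma}|\hat u(k)|^2.$$

The operator $A_t$ is symmetric and has multiplier $t^Db(tak)$. From (10), (11), and $D\ge\sigma$ we obtain

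$$\|A_tu\|_{s,j+1}\le C(1+t)^D\|u\|_{s,j},\qquad \int_0^1\|A_tu\|_2^2\,2t\,dt\ge c\|u\|_{0,-1}^2. \tag{12}$$

*Proof of Theorem 1:* Define

$$W(\mu)=\int_0^\infty A_t\big(Pe^{-A_t\mu}\big)\,2t\,dt.$$

It suffices to find probability densities $\varrho_a\to\varrho$ for which $W(\varrho_a)$ is constant. Indeed, the two sides of (5) differ by the integral of $W(\varrho_a)$ against $\mu-\varrho_a$, which has total mass zero.

Take $s=D+1$. Then $H^s$ is an algebra, and $\|u\|_\infty\le C\|u\|_{s,-1}$ uniformly for $a\le1$. On a fixed small $\|\cdot\|_{s,-1}$-ball around $\varrho$ we thus have $A_t\mu\ge ct^D$. The chain rule and (12) give

$$\|e^{-A_t\mu}\|_{H^s}\le C(1+t)^{Ds}e^{-ct^D}.$$

Consequently $W$ maps this ball into the space with norm $\|\cdot\|_{s,1}$, and its first two derivatives are bounded uniformly in $a$.

Its derivative at $\varrho$ is $-L$, where

$$Lu=\int_0^\infty A_t\big(Pe^{-A_t\varrho}A_tu\big)\,2t\,dt.$$

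By (12), $\int uLu\ge c\|u\|_{0,-1}^2$. Let $\Pi$ subtract the mean of a function. The Lax–Milgram theorem inverts $\Pi L$ on mean-zero functions, with $\|u\|_{0,-1}\le C\|\Pi Lu\|_{0,1}$.

Derivatives commute with $A_t$. Differentiating $\Pi Lu=g$ therefore produces only terms of the same form, with derivatives distributed between $u$ and $Pe^{-A_t\varrho}$. Each derivative of this weight is bounded by a polynomial in $t$ times $e^{-ct^D}$. Induction, justified by difference quotients, gives

$$\|u\|_{s,-1}\le C\|\Pi Lu\|_{s,1}.$$

As $a\to0$, dominated convergence shows that, in every Sobolev space,

$$W(\varrho)\to P\int_0^\infty t^De^{-t^D\varrho}\,2t\,dt=\frac2D\,\Gamma(1+2/D)\,Z_P.$$

Hence $\|\Pi W(\varrho)\|_{s,1}\to0$. For small $a$, the map

$$u\mapsto u+(\Pi L)^{-1}\Pi W(\varrho+u)$$

is therefore a contraction on a fixed small ball of mean-zero functions. Its fixed point $u_a$ tends to zero in norm, and $\varrho_a=\varrho+u_a$ has the required properties. ∎

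For later use, $p_t\to p_t^0:=Pe^{-t^D\varrho}$ uniformly on $[0,T]\times\mathbb T$. We put $\omega_T(v)=[p^0(v)]_T$, with the bracket taken in the variable $t$. As $T\to\infty$,

$$\omega_T\,\varrho^{1-1/D}\ \uparrow\ 2c_DP\varrho^{-2/D}=2c_DZ_P\varrho. \tag{13}$$

## Appendix II

We construct codebooks showing that

$$\limsup\,\min U\le c_D\kappa_DZ_P. \tag{14}$$

Define

$$\|u\|_*^2=\sum_{k\ne0}|\ell k|^{-D-1}|\hat u(k)|^2.$$

The periodic configuration $w/\ell$ then has $I(w/\ell)=\|\mu_w\|_*^2$. For $u$ of total mass zero, (10) gives

$$\|A_tu\|_2^2\le Ct^{D-1}R^{-D-1}\|u\|_*^2. \tag{15}$$

The first lemma is the stratified sampling argument of discrepancy theory [17].

***Lemma 1:*** Let the probability measure $\nu$ be the sum of $N-M$ atoms of mass $1/N$ and a nonnegative remainder. Some codebook satisfies $\|\mu_w-\nu\|_*^2\le C(M/N)^{1-1/D}$.

*Proof:* Lift the remainder to $[0,1]$ along a $1/D$-Hölder space-filling curve. Cut it into $M$ consecutive pieces of mass $1/N$, splitting atoms if necessary. By Hölder's inequality, the diameters $\delta_i$ of the pieces in $\mathbb T$ satisfy $\sum\delta_i\le CM^{1-1/D}$.

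Keep the given atoms and draw one point independently from each piece. The resulting $\mu_w$ has mean $\nu$, so

$$\mathbb E\|\mu_w-\nu\|_*^2\le \frac C{N^2}\sum_i\sum_{k\ne0}\frac{\min(1,|k|^2\delta_i^2)}{|\ell k|^{D+1}}\le \frac C{N^2\ell^{D+1}}\sum_i\delta_i.$$

This is the asserted bound. ∎

***Lemma 2:*** Let $X$ be stationary with intensity $m$ and $I(X)<\infty$. For $\chi\in C_c^\infty((0,1)^D)$, define the patch

$$z=\chi\cdot\Big(N^{-1}\sum_{x\in X}\delta_{\ell x}-m\Big).$$

Then $\mathbb E|\hat z(0)|^2=O(\ell^{D+1})$ and $\mathbb E\|z\|_*^2\to\|\chi\|_2^2I(X)$. For continuous $g$,

$$R^{D+1}\,\mathbb E\int_0^Tg(t)\|A_tz\|_2^2\,2t\,dt\to[g]_T\,\|\chi\|_2^2\,I(X).$$

*Proof:* By the definition of $S$,

$$\mathbb E|\hat z(k)|^2=\int|\hat\chi(k+\xi/\ell)|^2\,S(d\xi).$$

Parseval's identity and the rapid decay of $\hat\chi$ give

$$\sum_k|\hat\chi(k+\theta)|^2=\|\chi\|_2^2,\qquad \sum_k\langle k\rangle^{-D-1}|\hat\chi(k+\theta)|^2\le C\langle\theta\rangle^{-D-1}.$$

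The second estimate proves the bound at $k=0$. Together with (10), it also dominates the sums over $k\ne0$ in both limits by $C|\xi|^{-D-1}$. For fixed $\xi\ne0$, these sums concentrate on frequencies with $\ell k\to-\xi$. Dominated convergence and (11) give the two limits. In the last one, $k=0$ contributes $O(a^{D+1})$. ∎

*Step 1: Periodic configurations approach $\kappa_D$.* Take a process that nearly attains $\kappa_D$, and dilate it to an intensity $m$ slightly below one. Choose $0\le\chi\le1$ equal to one on a cube of volume close to one.

With probability tending to one, $\nu=1+z-\hat z(0)$ is a probability measure. Its atoms in that cube have mass $1/N$. Their total mass tends in probability to $m$ times the volume of the cube, because $S(\{0\})=0$. Lemmas 1 and 2 now give codebooks with $I(w/\ell)$ arbitrarily close to $\kappa_D$.

*Step 2: Assembling patches.* Fix a periodic configuration $Y$ of density one, a large $T$, and a small $\eta>0$. Partition $\mathbb T$ into cubes $K_j$, with centers $v_j$, on which $\varrho$ and all $p_t^0$, $t\le T$, oscillate by less than $\eta$. Put $m_j=\min_{K_j}\varrho-\eta$.

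Choose smooth cutoffs $0\le\chi_j\le1$, supported in the interior of $K_j$ and equal to one on a subcube of volume $(1-\eta)|K_j|$. Let $z_j$ be the patch formed from $\chi_j$ and a copy of $Y$ dilated to intensity $m_j$. Use independent random translations, and put $z=\sum z_j$.

Since $Y$ is periodic and $R\to\infty$, Riemann sum estimates give, uniformly over the translations,

$$\hat z(0)\to0,\qquad \sup_{t\le T}\|A_tz\|_\infty\to0. \tag{16}$$

Thus $\nu=\varrho_a+z-\hat z(0)$ is eventually a probability measure, and all but $O(\eta)$ of its mass lies in atoms of mass $1/N$. Lemma 1 provides a codebook with

$$u:=\mu_w-\varrho_a=z-\hat z(0)+e,\qquad \|e\|_*^2\le C\eta^{1-1/D}.$$

The patches are independent and centered. Lemma 2 therefore bounds $\limsup\mathbb E\|u\|_*^2$ independently of $\eta$ and $T$.

*Step 3: Evaluating the cost.* Write $y=A_tu$ and $y_0=A_t\varrho_a\ge ct^D$. We have $y\ge-y_0$, and $\psi(y)/y^2=\int_0^1(1-s)e^{-sy}ds$ is decreasing. Hence

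$$p_t\psi(y)\le P\,\frac{1-(1+y_0)e^{-y_0}}{y_0^2}\,y^2\le C(1+t)^{-2D}y^2. \tag{17}$$

By (15), the range $t>T$ contributes at most $CT^{1-D}$ to $\limsup\mathbb EU$.

Now let $t\le T$. If $y\ge-\eta$, then $\psi(y)\le e^\eta y^2/2$. Otherwise (16) eventually gives $|y|\le2|A_te|$. In both cases,

$$p_t\psi(y)\le\tfrac12e^\eta p_ty^2+C(A_te)^2.$$

By (15) and the Cauchy–Schwarz inequality, the contributions to $\limsup\mathbb EU$ involving $e$ vanish as $\eta\to0$. Those involving $\hat z(0)$ vanish by Lemma 2.

For small $a$, each $A_tz_j$ is supported in $K_j$, where $p_t\le p_t^0(v_j)+2\eta$. Lemma 2 bounds the remaining contribution by

$$\tfrac12e^\eta\sum_j\big(\omega_T(v_j)+C_T\eta\big)\,|K_j|\,m_j^{1-1/D}\,I(Y).$$

Let $\eta\to0$ and then $T\to\infty$. Equation (13) gives $\limsup\min U\le c_DZ_PI(Y)$. Step 1 proves (14). ∎

## Appendix III

We prove the matching lower bound and complete Theorem 2. Consider any sequence with $U(w)\le C$. Write $\mu=\mu_w$ and $u=\mu-\varrho_a$.

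*Step 1: Removing clumps.* The function $\psi$ grows only linearly at $+\infty$, so (5) does not directly bound a variance. Partition $\mathbb T$ into cubes of diameter at most $a$ and volume at least $ca^D$. Call a cube $K$ overfull if $\mu(K)>M_0a^D$, where $M_0$ is a large constant.

For $v$ in an overfull cube and $1\le t\le2$, we have $\psi(A_tu(v))\ge c\mu(K)a^{-D}$. By (5), the overfull cubes have total mass $O(R^{-D-1})$. Delete their points, call the remaining measure $\mu'$, and put $u'=\mu'-\varrho_a$.

For $t\le1$, the function $A_tu'$ is uniformly bounded. Since $\min(y^2,1)$ is Lipschitz and at most $C\psi(y)$,

$$(A_tu')^2\le C\psi(A_tu)+CA_t(\mu-\mu').$$

Integrating and using (12) gives

$$\|u'\|_{0,-1}\le CR^{-\sigma},\qquad (\mu-\mu')(\mathbb T)\le CR^{-D-1}. \tag{18}$$

Every Fourier coefficient of $u$ thus tends to zero, so $\mu\to\varrho$ weakly. Equations (10) and (18) also imply

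$$\|\beta_{r\ell}*u'\|_2^2\le Cr^{-D-1}\qquad(1\le r\le R). \tag{19}$$

*Step 2: Local limits.* For the moment, draw $v$ uniformly. The process $(w-v)/\ell$ is stationary with intensity one, so these processes are tight. Pass to a subsequence on which $(v,(w-v)/\ell)$ converges in law to $(v,Y)$.

A fixed translation of the magnified configuration changes $v$ by $O(\ell)$. Therefore the conditional process $Y_v$ is stationary for almost every $v$. The deleted points do not affect the limit, and (19) and Fatou's lemma give

$$\mathbb E\Big(\frac{Y(B_r)}{|B_r|}-\varrho(v)\Big)^2\le Cr^{-D-1}.$$

Hence $Y_v$ has finite local second moments. Letting $r\to\infty$ shows that it has intensity $\varrho(v)$ and no spectral atom at zero.

The local views (7) converge along this subsequence to the mixture $X$ of the processes $\varrho(v)^{1/D}Y_v$, with weight $\varrho(v)\,dv$. They all have intensity one, so

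$$I(X)=\int\varrho(v)^{1/D}\,I(Y_v)\,dv. \tag{20}$$

*Step 3: A bounded test field.* Fix $M,T>0$. Choose $\phi$ with $\hat\phi$ even, smooth, compactly supported away from zero, and $0\le\hat\phi\le|\xi|^{-\sigma}$. Define $\theta$ by $\hat\theta=|\xi|^{D+1}\hat\phi$. Write $\phi_\ell=\ell^{-D}\phi(\cdot/\ell)$, and likewise for $\theta$.

Let $F$ be $\phi_\ell*u'$ truncated to $[-M,M]$, and put $f=\theta_\ell*F$. Since $\theta$ has integral zero, $\|\beta_{at}*\theta_\ell\|_1\le C/(Rt)$. Therefore

$$\sup_{t\le T}\|A_tf\|_\infty=O(1/R). \tag{21}$$

The convex conjugate of $\psi$ is $\psi^*(x)=x+(1-x)\log(1-x)=x^2/2+O(|x|^3)$ near zero. Insert $\psi(y)\ge xy-\psi^*(x)$ into (5), with $x=A_tf$ for $t\le T$, and discard the range $t>T$. With the notation

$$Q(g,f)=R^{D+1}\int_0^T\!\!\int_{\mathbb T}p_t\,A_tg\,A_tf\,dv\,2t\,dt,$$

this yields

$$2U(w)\ge2Q(u',f)-(1+o(1))\,Q(f,f)-o(1). \tag{22}$$

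Here replacing $u$ by $u'$ costs $O(1/R)$, by (18) and (21).

*Step 4: Evaluating $Q$.* We claim that for real $g$ with $\|g\|_{0,-1}\le CR^{-\sigma}$,

$$Q(g,f)=\int\omega_T\,F\,(\phi_\ell*g)\,dv+o(1). \tag{23}$$

The hypothesis holds for $u'$. It also holds for $f$, which is bounded in $L^2$ and has frequencies only where $|\ell k|\asymp1$.

By (12), a uniform change of size $\eta$ in the weight $p_t$ changes $Q(g,f)$ by $O(\eta)$. The corresponding change in the right side of (23) is also $O(\eta)$, since $\|\phi_\ell*g\|_2$ is bounded. Recall that $p_t\to p_t^0$ uniformly. By approximation and linearity, it suffices to treat a weight $h(t)e^{2\pi ij\cdot v}$, with $h$ continuous and $j$ fixed. For this weight,

$$Q(g,f)=\sum_k\overline{\hat g(k+j)}\,\hat\theta(\ell k)\hat F(k)\;R^{D+1}\!\int_0^Th(t)\,t^{2D}b(ta(k+j))\,b(tak)\,2t\,dt.$$

Only frequencies with $|\ell k|\asymp1$ occur. On these, (10) gives

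$$t^D|b(ta(k+j))-b(tak)|=O(aR^{-\sigma}).$$

By (11), the integral multiplied by $R^{D+1}$ is therefore $[h]_T|\ell k|^{-D-1}+o(1)$, uniformly in $k$. Also $\hat\phi(\ell k)=\hat\phi(\ell(k+j))+o(1)$. The sums of $|\hat g(k+j)|^2$ and $|\hat F(k)|^2$ over these frequencies are bounded. The Cauchy–Schwarz inequality and Parseval's identity now prove (23).

Truncation gives $F\,(\phi_\ell*u')\ge F^2$. Convolution with $\phi_\ell*\theta_\ell$ has multiplier in $[0,1]$, and its commutator with multiplication by $\sqrt{\omega_T}$ has $L^2$ operator norm $O(\ell)$. Consequently

$$Q(u',f)\ge\int\omega_TF^2-o(1),\qquad Q(f,f)\le\int\omega_TF^2+o(1).$$

By (22), $2U(w)\ge\int\omega_TF^2-o(1)$.

*Step 5: Passing to the limit.* The value $\phi_\ell*\mu(v)$ is the sum of $\phi$ over $(w-v)/\ell$. The tails of this sum are uniformly small in mean, because the intensity is one. Moreover, $\phi_\ell*\varrho_a\to0$ uniformly and $\phi_\ell*(\mu-\mu')\to0$ in $L^1$. Thus

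$$2\liminf U(w)\ge\mathbb E\Big[\omega_T(v)\min\Big\{\Big(\sum_{x\in Y}\phi(x)\Big)^2,M^2\Big\}\Big].$$

Let $M,T\to\infty$, and let $\hat\phi^2$ increase to $|\xi|^{-D-1}$ away from zero. Equations (13) and (20) give

$$\liminf U(w)\ge c_DZ_PI(X)\ge c_DZ_P\kappa_D.$$

Every subsequence has a further subsequence to which this argument applies. Together with (14), this proves parts 1) and 2) of Theorem 2.

*Step 6: The distortion error.* By (7) and $P\varrho^{-2/D}=Z_P\varrho$,

$$N^{2/D}E(w)=Z_P\,\mathbb E\operatorname{dist}(0,X_N)^2.$$

It remains to prove uniform integrability of $(d_0/\ell)^2$. If $d_0(v)>r\ell$, then $\beta_{r\ell}*u'(v)\le-c$. Hence (19) gives

$$|\{v:d_0(v)>r\ell\}|\le Cr^{-D-1}\qquad(1\le r\le R).$$

If $d_0(v)>at$ with $t\ge1$, then $p_t\psi(A_tu)=P\,(1-(1+y_0)e^{-y_0})\ge c$, where $y_0=A_t\varrho_a$. Equation (5) therefore gives

$$\int\big((d_0/\ell)^2-R^2\big)_+\,dv\le CR^{1-D}.$$

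Combining the two bounds, for every fixed $r\ge1$,

$$\limsup\int\big((d_0/\ell)^2-r^2\big)_+\,dv\le Cr^{1-D}.$$

Since $D\ge2$, this proves uniform integrability and part 3). ∎

## Appendix IV

We prove Theorem 3 using the following case of universal optimality.

***Theorem (Cohn, Kumar, Miller, Radchenko, and Viazovska [11]):*** Let $D=8$ or $24$, and let $\mathcal C\subset\mathbb R^D$ be a closed discrete set with $\#(\mathcal C\cap B_r)/|B_r|\to1$. For every $\alpha>0$,

$$\liminf_{r\to\infty}\frac1{|B_r|}\sum_{x,y\in\mathcal C\cap B_r}e^{-\alpha|x-y|^2}\ge\sum_{x\in\Lambda}e^{-\alpha|x|^2}.$$

We have included the diagonal terms, which add one to each side.

*Proof of Theorem 3:* Let $X$ be stationary with intensity one and $I(X)<\infty$. Define its pair measure by

$$\Xi(A)=\mathbb E\sum_{x\in X\cap[0,1)^D}X(x+A).$$

Since $S(\{0\})=0$, the ergodic theorem shows that almost every realization has density one. If $X$ has no multiple points, the quoted theorem and Fatou's lemma give

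$$\int e^{-\alpha|x|^2}\,\Xi(dx)\ge\sum_{x\in\Lambda}e^{-\alpha|x|^2}. \tag{24}$$

Otherwise, displace the points independently and uniformly within distance $\eta$, and let $\eta\to0$. Dominated convergence again gives (24).

The measure $S$ is the Fourier transform of $\Xi$ minus Lebesgue measure. Expressing $|\xi|^{-2\sigma}$ as a superposition of Gaussians, we obtain

$$I(X)=\frac{\pi^\sigma}{\Gamma(\sigma)}\int_0^\infty s^{\sigma-1}\Big(s^{-D/2}\int e^{-\pi|x|^2/s}\,\Xi(dx)-1\Big)ds.$$

The same formula holds for $\Lambda$. Thus (24) gives $I(X)\ge I(\Lambda)$. Since $\Lambda$ is self-dual, this is the stated value of $\kappa_D$.

Suppose that $I(X)=I(\Lambda)$. Then (24) is an equality for almost every $\alpha$, and by continuity for every $\alpha>0$. By uniqueness of Laplace transforms, $\Xi$ and the counting measure of $\Lambda$ have the same image under $x\mapsto|x|^2$. Almost surely, therefore, $X$ has no multiple points and all its squared distances are even integers. For $D=24$, none of them equals two.

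We finish with the integrality argument of Cohn and Elkies [18]. By polarization, the differences of points of $X$ generate a group with integer inner products and even squared norms. This group spans $\mathbb R^D$, because $X$ has positive density. It is contained in the dual of any of its full-rank sublattices, and is thus an even lattice $\Lambda'$.

The squared covolume of $\Lambda'$ is a positive integer. A coset of $\Lambda'$ contains a set of density one, so the covolume equals one. This coset is determined by $X$ in a translation-equivariant way. It is therefore a stationary process of intensity one containing $X$. The points missing from $X$ have intensity zero, so almost surely there are none.

The only even unimodular lattice in dimension 8 is $E_8$. The only one in dimension 24 without vectors of squared norm two is the Leech lattice [8]. Hence $X$ is almost surely congruent to $\Lambda$. Stationarity and spatial averaging give $\mathbb E\operatorname{dist}(0,X)^2=D\,G(\Lambda)$. Theorem 2 now yields the remaining assertions. ∎

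For the conditional planar statement, dilate so that the hexagonal lattice has minimal squared norm two. The classification step is then replaced by the fact that an even planar lattice has determinant at least three, with equality only for the hexagonal lattice.

## References

[1] T. M. Martinetz, S. G. Berkovich, and K. J. Schulten, "'Neural-gas' network for vector quantization and its application to time-series prediction," *IEEE Trans. Neural Networks*, vol. 4, 1993.

[2] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[3] T. Villmann and J. C. Claussen, "Magnification control in self-organizing maps and neural gas," *Neural Computation*, vol. 18, 2006.

[4] M. Cottrell, B. Hammer, A. Hasenfuss, and T. Villmann, "Batch and median neural gas," *Neural Networks*, vol. 19, 2006.

[5] A. Gersho, "Asymptotically optimal block quantization," *IEEE Trans. Inform. Theory*, vol. 25, 1979.

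[6] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[7] A. D. Aydin and M. Iacobelli, "Local crystallization in three-dimensional quantization," arXiv:2610.28547, 2026.

[8] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[9] E. Agrell and B. Allen, "On the best lattice quantizers," *IEEE Trans. Inform. Theory*, vol. 69, 2023.

[10] S. Torquato and F. H. Stillinger, "Local density fluctuations, hyperuniformity, and order metrics," *Phys. Rev. E*, vol. 68, 2003.

[11] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, "Universal optimality of the $E_8$ and Leech lattices and interpolation formulas," *Ann. of Math.*, vol. 196, 2022.

[12] E. Sandier and S. Serfaty, "2D Coulomb gases and the renormalized energy," *Ann. Probab.*, vol. 43, 2015.

[13] M. Petrache and S. Serfaty, "Crystallization for Coulomb and Riesz interactions as a consequence of the Cohn–Kumar conjecture," *Proc. Amer. Math. Soc.*, vol. 148, 2020.

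[14] S. Torquato, "Reformulation of the covering and quantizer problems as ground states of interacting particles," *Phys. Rev. E*, vol. 82, 2010.

[15] L. Pronzato and A. Zhigljavsky, "Optimal random quantisers for spherically symmetric distributions," arXiv:2610.11772, 2026.

[16] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[17] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge Univ. Press, 1987.

[18] H. Cohn and N. Elkies, "New upper bounds on sphere packings I," *Ann. of Math.*, vol. 157, 2003.
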